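\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cone}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\be}{\boldsymbol{e}_1}

\begin{document}
\title{On the Optimal Noise for\\ Local Mutual-Information Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local mutual-information privacy (LMIP) limits the capacity of the channel from a client's data to its report. We ask which additive noise is best for LMIP when the data is clipped to a ball, and what local differential privacy (LDP) this noise provides. In every dimension $d\ge2$, we show that the best noise of a given power is unique and is never Gaussian. The logarithm of its density decays as $-\|\by\|^3$ and the logarithm of its LDP curve as $-\eps^{3/2}$. We determine both constants in terms of the slope of the optimal leakage. The same exponent gives the sharp large-$\eps$ trade-off between LMIP and LDP over all additive noises. Finally, we find the optimal leakage in high dimension up to a vanishing term: the total saving over Gaussian noise tends to a positive limit below $0.004$ bits.
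\end{abstract}

\section{Introduction}
In federated learning and analytics, a client typically protects a vector by clipping its norm and adding noise~\cite{Aba16}. The distribution of the noise is a design choice, and the best choice depends on how privacy is measured. The usual measure is local differential privacy (LDP)~\cite{Kas11}. An alternative, derived from~\cite{Cuf16}, is local mutual-information privacy (LMIP), which bounds the mutual information between data and report for every data distribution.

Ngo, \"Ostman, and Graell i Amat~\cite{Ngo24} compared these notions. They proved that a bound on LMIP alone leaves a floor on the LDP parameter $\delta$, however large $\eps$ is, and they advised against designing mechanisms for LMIP. They also proved, building on~\cite{Dig01}, that Gaussian noise is optimal for LMIP once clipping is relaxed to an average power constraint. Neither result describes the mechanism that a designer would actually obtain. The floor is a worst case over all mechanisms, and the relaxation changes the optimization problem. We therefore ask: \emph{if the noise for clipped data is designed for LMIP, how differentially private is it, and what does it gain?}

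The closest earlier work is that of Shamai and Verd\'u~\cite{Sha92}, who found the capacity-minimizing noise of given power for a binary input. That noise is discrete, so it has infinite capacity when the input may range over a ball. Minimax mutual information for unbiased reports in a bounded set is studied in~\cite{Duc14}. Additive noise has also been optimized for pure differential privacy~\cite{Gen12}, pairwise Kullback--Leibler (KL) divergence~\cite{Alg22}, R\'enyi divergence~\cite{Gil25}, and maximal leakage~\cite{Paa26}. In particular, \cite{Alg22} finds Gaussian noise suboptimal for the KL objective, while~\cite{Wei26} shows that it is asymptotically optimal for $(\eps,\delta)$-privacy in high dimension and for small $\delta$. To our knowledge, the capacity-minimizing noise for inputs in a ball has not been characterized.

In this paper, we answer the question for all $d\ge2$. Under a budget on the $k$th moment of the noise, the optimal noise is unique, and its LDP curve decays with an exponent proportional to $\eps^{1+1/k}$. For a power budget, the curve thus has no floor, but it decays more slowly than that of any Gaussian mechanism. We then show that this exponent is a limit for all noises, and that it also gives the cost in leakage of imposing pure LDP. Finally, we compute the limiting gap to Gaussian noise in high dimension.

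\subsubsection*{Notation}
Information is in nats unless stated otherwise. Boldface letters are vectors, $x_1$ is the first coordinate of $\bx$, $\be$ is the first basis vector, and $\|\cdot\|$ is the Euclidean norm. We write $h$ for differential entropy, $t_+=\max\{t,0\}$, and $f\sim g$ if $f/g\to1$. The maximum and minimum of two functions are $f\vee g$ and $f\wedge g$. Identities between densities hold almost everywhere (a.e.). The letter $K$ denotes a finite positive constant that may change between occurrences.

\section{Privacy Notions for Clipped Data}
The data lies in $\ball=\{\bx\in\reals^d:\|\bx\|\le R\}$, and the client reports
\begin{equation}
M(\bX)=\bX+\bY,
\end{equation}
where the noise $\bY$ has law $\nu$ and is independent of $\bX$. We identify a law with its density when it has one.

\begin{definition}[LMIP parameter~\cite{Ngo24}]
The context-independent LMIP parameter, or leakage, of $\nu$ is
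\begin{equation}
C(\nu)=\sup_{P_{\bX}\text{ on }\ball} I(\bX;\bX+\bY).
\end{equation}
\end{definition}

\begin{definition}[LDP curve]
For $\eps\ge0$, $\delta_\nu(\eps)$ is the smallest $\delta$ such that
$\mathbb{P}[M(\bx)\in\mathcal{E}]\le e^\eps\mathbb{P}[M(\bx')\in\mathcal{E}]+\delta$
for all $\bx,\bx'\in\ball$ and all events $\mathcal{E}$. For a density $u$,
\begin{equation}\label{eq:curve}
\delta_u(\eps)=\sup_{\|\bv\|\le2R}\int\big(u(\by)-e^\eps u(\by+\bv)\big)_+\dif\by.
\end{equation}
\end{definition}

Fix $k,s>0$. We call $\nu$ \emph{admissible} if $\E\|\bY\|^k\le s$, and we set
\begin{equation}\label{eq:problem}
\mu^*(s)=\inf_{\nu\text{ admissible}}C(\nu).
\end{equation}
The setting of~\cite{Ngo24} is $k=2$, $R=\sqrt d\Delta$, and $s=d\sigma^2$. There, the relaxed problem has value $\frac d2\ln(1+\Delta^2/\sigma^2)$. The curve of Gaussian noise of variance $\sigma^2$ per coordinate satisfies $-\ln\delta(\eps)\sim\sigma^2\eps^2/(8R^2)$, by the formula in~\cite{Bal18}.

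\section{Relation Between Optimal LMIP and LDP}
Throughout this section, $d\ge2$ and $k,R,s>0$ are fixed.

\subsection{The Optimal Noise}
\begin{theorem}[LMIP-optimal noise]\label{th:noise}
The function $\mu^*$ is differentiable, and $\lambda=-(\mu^*)'(s)$ is positive.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Problem~\eqref{eq:problem} has a unique minimizer. It has a bounded, positive, spherically symmetric density $p$, and
\begin{equation}\label{eq:tail}
-\ln p(\by)\sim\frac{\lambda\|\by\|^{k+1}}{(k+1)R},\qquad\|\by\|\to\infty.
\end{equation}
\item As $\eps\to\infty$, we have $-\ln\delta_p(\eps)\sim E(\eps)$, where
\begin{equation}\label{eq:E}
E(\eps)=\frac{\lambda}{(k+1)R}\Big(\frac{\eps}{2\lambda}\Big)^{1+1/k}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:noise}.
\end{IEEEproof}

Under a power budget, the theorem gives
\begin{equation}
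-\ln p(\by)\sim\frac{\lambda\|\by\|^3}{3R},\qquad
-\ln\delta_p(\eps)\sim\frac{\eps^{3/2}}{6R\sqrt{2\lambda}}.
\end{equation}
We draw three consequences.
\begin{itemize}
\item Gaussian noise is strictly suboptimal for clipped data, for every $d\ge2$ and every noise power.
\item The optimal noise does not have the floor of~\cite[Thm.~1]{Ngo24}. Its curve decays faster than any exponential, although LDP played no part in its design.
\item Zero-concentrated~\cite{Bun16} and Gaussian~\cite{Don22} differential privacy both require $\liminf\eps^{-2}\ln(1/\delta(\eps))>0$. For $k>1$, the optimal noise satisfies neither of them, with any finite parameter. For $k<1$, its curve eventually lies below that of every Gaussian mechanism.
\end{itemize}

The power $k+1$ has a simple explanation. A report far from the origin is explained almost entirely by the point of $\ball$ nearest to it. Noise placed at radius $r$ therefore saves about $R\,|\partial_r\ln p|$ nats per unit mass. At the optimum, this saving balances the cost $\lambda r^k$.

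\subsection{The Trade-Off Between LMIP and LDP}
We next show that $E(\eps)$ constrains every noise.

\begin{theorem}[LMIP vs.\ LDP]\label{th:tradeoff}
For every $\eta\in(0,1)$, there is an $\eps_0$ such that the following hold for all $\eps\ge\eps_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every admissible noise $\nu$ satisfies
\begin{equation}
C(\nu)-\mu^*(s)+\delta_\nu(\eps)\ge e^{-(1+\eta)E(\eps)}.
\end{equation}
\item Some admissible noise $\nu$ satisfies $\delta_\nu(\eps)=0$ and
\begin{equation}
C(\nu)-\mu^*(s)\le e^{-(1-\eta)E(\eps)}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:tradeoff}.
\end{IEEEproof}

Thus, the excess leakage and $\delta$ cannot both be much smaller than $e^{-E(\eps)}$, and either one can be made zero while the other is $e^{-(1+o(1))E(\eps)}$. In particular, adding pure $\eps$-LDP to~\eqref{eq:problem} raises its value by exactly $e^{-(1+o(1))E(\eps)}$ nats.

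Near-optimal leakage alone still does not remove the floor. Indeed, condition $p$ on a large ball of probability $1-\alpha$. The resulting noise is admissible, and its leakage is at most $(\mu^*(s)+H_{\rm b}(\alpha))/(1-\alpha)$, where $H_{\rm b}$ is the binary entropy. Since its support is bounded, its curve does not tend to zero.

\section{The Near-Optimality of the Gaussian Mechanism}
We now take $k=2$, $R=\sqrt d\Delta$, and $s=d\sigma^2$, and measure the gain over Gaussian noise. Let $P=\Delta^2/\sigma^2$, and for $t>0$ define
\begin{align}
D(t)&=\tfrac12(t-1-\ln t),\qquad v_t=\frac{t+2P}{(1+P)^2},\\
\Psi(t)&=D(v_t)-D(t),\\
t^*&=\sqrt{P^2+2(1+P)^2/(2+P)}-P.
\end{align}
Let $\nu_t$ be the spherically symmetric law under which $\|\bY\|^2/\sigma^2$ is gamma distributed with shape $d/(2t)$ and scale $2t$. Each $\nu_t$ has power $d\sigma^2$, and $\nu_1$ is Gaussian.

\begin{theorem}[Gap to Gaussian noise]\label{th:gap}
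Fix $\Delta,\sigma>0$. As $d\to\infty$,
\begin{align}
\mu^*(d\sigma^2)&=\tfrac d2\ln(1+P)-\Psi(t^*)+o(1),\label{eq:opt}\\
C(\nu_1)&=\tfrac d2\ln(1+P)-\Psi(1)+o(1),\label{eq:gauss}
\end{align}
and $C(\nu_{t^*})=\mu^*(d\sigma^2)+o(1)$. For every $P>0$,
\begin{equation}\label{eq:numeric}
0<\Psi(t^*)-\Psi(1)<0.0025\text{ nats}<0.004\text{ bits}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:gap}.
\end{IEEEproof}

The bound~\eqref{eq:numeric} is for the whole vector, whose leakage grows linearly in $d$. The saving comes from shrinking the variance of the noise energy by the factor $t^*\in[0.91,1)$. The new part of the theorem is~\eqref{eq:opt}; the Gaussian capacity, studied in~\cite{Ras16}, is included for comparison. Since $\mu^*$ is convex, \eqref{eq:opt} also gives $\lambda\to P/(2\sigma^2(1+P))$.

\section{Conclusions}
We determined the LDP guarantee of the noise that is optimal for LMIP on clipped data, and showed that its exponent governs the trade-off between the two notions. Under a power budget, exact optimization of LMIP lowers the LDP exponent from order $\eps^2$ to order $\eps^{3/2}$, and in high dimension it saves less than $0.004$ bits. This gives a quantitative basis for the advice in~\cite{Ngo24}. Theorems~\ref{th:noise} and~\ref{th:tradeoff} are asymptotic in $\eps$ for fixed $d$. They do not cover $d=1$, where the worst-case input may be discrete and our smoothing argument fails.

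\appendix
We first prove five lemmas, for $d\ge2$. Let $\cone$ be the set of functions $g\ge0$ with $\int g\,(1+\|\by\|^k+|\ln g|)<\infty$. Since $g\ln(1/g)\le g\|\by\|^k+e^{-\|\by\|^k}$, one may replace $|\ln g|$ by $(\ln g)_+$ here. Hence $\cone$ is a convex cone, closed under passing to smaller nonnegative functions and under convolution with laws on $\ball$.

A noise with finite $k$th moment and finite leakage has a density in $\cone$. To see this, let $\bX$ be uniform on $\ball$. The output then has a bounded density $q\in\cone$. Finite mutual information forces $\bY$ to have a density $u$ with $\ln u(\bY)-\ln q(\bX+\bY)$ integrable.

The functional $C$ is convex and weakly lower semicontinuous, and the admissible laws form a weakly compact set. Therefore, \eqref{eq:problem} has a minimizer and $\mu^*$ is convex. Gaussian noise shows that $\mu^*$ is finite and tends to $0$ at infinity. It is positive because no law is invariant under a nonzero translation. So $\mu^*$ is strictly decreasing. We fix \emph{any} minimizer $p$ and \emph{any} subgradient $-\lambda<0$ of $\mu^*$ at $s$, and set
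\[
c=\mu^*(s)+\lambda s,\quad W(\by)=\lambda\|\by\|^k-c,\quad\kappa=\lambda/R.
\]

\begin{lemma}[Saddle point]\label{lem:saddle}
There is a spherically symmetric law $\pi$ on $\ball$, whose support contains the sphere of radius $R$, with the following property. Let $\bX$ have law $\pi$, let $Ag(\bz)=\E g(\bz-\bX)$ and $\Phi(t)=t\ln t$, and define
\begin{equation}
J(g)=\int\big(\Phi(g)-\Phi(Ag)+Wg\big).
\end{equation}
Then $J\ge0$ on $\cone$. Every minimizer $u$ of~\eqref{eq:problem} has $J(u)=0$, and $\pi$ achieves $C(u)$. Every admissible density $u\in\cone$ has $J(u)\le C(u)-\mu^*(s)$.
\end{lemma}
\begin{IEEEproof}
For a law $\pi$ on $\ball$ and a density $u\in\cone$, let
\[
L(\pi,u)=h(\pi*u)-h(u)+\lambda\textstyle\int\|\by\|^ku.
\]
By the choice of $\lambda$, $\inf_u\sup_\pi L=c$, and every minimizer of~\eqref{eq:problem} attains this infimum. The function $L$ is convex in $u$ and concave in $\pi$. It is weakly upper semicontinuous in $\pi$, because
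\[
h(\pi*u)=\E\|\bX+\bY\|^k-\KL(\pi*u\,\|\,q_0)+\text{const}
\]
for the density $q_0\propto e^{-\|\bz\|^k}$. The laws on $\ball$ form a compact convex set, so the minimax theorem~\cite{Fan53} gives a $\pi$ with $\inf_uL(\pi,u)=c$. The set of such $\pi$ is closed, convex, and invariant under the orthogonal group. Averaging over the group, we may take $\pi$ spherically symmetric. Since $J(u)=L(\pi,u)-c$ for densities and $J(tg)=tJ(g)$, all claims except the one on the support follow.

Let $\rho$ be the largest norm in the support of $\pi$. It is positive because $c>0$. If $\rho<R$, take an optimal noise for the budget $s(R/\rho)^k$ and scale it by $\rho/R$. The resulting noise is admissible, and its mutual information with input $\pi$ is at most $\mu^*(s(R/\rho)^k)<\mu^*(s)$. This contradicts $\inf_uL(\pi,u)=c$.
\end{IEEEproof}

The operator $A$ is self-adjoint. Write $\pi=(1-\beta)\pi_0+\beta\pi_1$, where $\pi_1$ is $\pi$ conditioned on $\|\bx\|\ge R/2$, $\pi_0$ is a probability law, and $\beta\in(0,1)$. Let $A_0,A_1$ be the corresponding convolution operators. The Fourier transform of $\pi_1$ is $O(\|\boldsymbol\omega\|^{-(d-1)/2})$, by the decay for spherical measures~\cite[Ch.~VIII]{Ste93}. Its fifth power is integrable because $d\ge2$. We obtain two smoothing properties.
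\begin{itemize}
\item[(S1)] $\pi_1^{*5}$ has a continuous density with compact support.
\item[(S2)] On any given ball, $\pi^{*n}$ dominates a positive multiple of Lebesgue measure for some even $n$.
\end{itemize}
The second holds because the density of $\pi_1^{*10}$ is continuous and positive at the origin.

\begin{lemma}[Local bounds]\label{lem:local}
Let $q=Ap$. Then
\begin{equation}\label{eq:gibbs}
p=\exp(A\ln q-W).
\end{equation}
Moreover, $p$ is bounded, and it is bounded away from zero on bounded sets.
\end{lemma}
\begin{IEEEproof}
\emph{The identity.} We use an alternating-minimization step, as in~\cite{Bla72}. Let $\tilde p$ be the right-hand side of~\eqref{eq:gibbs} and $Z=\int\tilde p$. Jensen's inequality gives $\tilde p\le e^cAq$, so $\tilde p\in\cone$. By the log-sum inequality,
\begin{align*}
0=J(p)&=\textstyle\int p\ln(p/\tilde p)\ge-\ln Z,\\
0\le J(\tilde p)&=\textstyle\int A\tilde p\,\ln(q/A\tilde p)\le-Z\ln Z.
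\end{align*}
Fubini's theorem applies here because $f(\ln g)_+$ is integrable for all $f,g\in\cone$. Thus $Z=1$, and equality in the first line gives $p=\tilde p$.

\emph{Positivity.} Let $u$ be the indicator of a bounded subset of $\mathcal N=\{p=0\}$, and let $\theta,t>0$. The difference $\Phi(q+tAu)-\Phi(q)$ is always at least $\Phi(tAu)$. Where $q\ge\theta$, it is at least $(1+\ln\theta)tAu$. Hence, as $t\downarrow0$,
\[
0\le J(p+tu)\le t\ln t\int_{\{q\ge\theta\}}Au+O(t).
\]
The integral must vanish for every $\theta$, so $\int uA^2p=\int qAu=0$. Thus $A^2p=0$ a.e.\ on $\mathcal N$. Convolution preserves absolute continuity of one measure with respect to another, so by induction $A^np=0$ a.e.\ on $\mathcal N$ for every even $n$. By (S2), $\mathcal N$ is a null set.

\emph{Upper bound.} By~\eqref{eq:gibbs} and the inequalities of Jensen and Young,
\[
p\le e^c(A_0q)^{1-\beta}(A_1q)^\beta\le\tfrac12A_0Ap+KA_1Ap.
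\]
We substitute this inequality repeatedly into the first term on its right. The remainder tends to zero in $L^1$, so $p\le2K\tilde AA_1p$, where $\tilde A=\sum_{j\ge0}2^{-j-1}(A_0A)^jA$ is convolution with a probability law. Then $p\le(2K)^5\tilde A^5A_1^5p$, which is bounded by (S1).

\emph{Lower bound.} Put $\varphi=-\ln p$ and $\psi=-\ln q$. Both are bounded below, and $\varphi=W+A\psi$. Since $\pi$ achieves the capacity $C(p)$, we have $\KL(p(\cdot-\bx)\|q)\le C(p)$ for all $\bx\in\ball$~\cite[Ch.~5]{PW}. Averaging over $\bx$ uniform on $\ball$ gives $\int\psi\,(p*\mathbf 1_\ball)<\infty$. The function $p*\mathbf 1_\ball$ is continuous and positive. Hence $\psi$ is locally integrable, and so is $\varphi$. Next, $q\ge\beta A_1p\ge\beta e^{-A_1\varphi}$ gives
\[
\varphi\le W-\ln\beta+AA_1\varphi.
\]
After five iterations, $\varphi$ is at most a locally bounded function plus $A^5A_1^5\varphi$. The latter is locally bounded by (S1).
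\end{IEEEproof}

Call a positive function $g\in\cone$ \emph{regular} if $\ln g$ is locally bounded and $|\ln g(\by+\bv)-\ln g(\by)|\le K(1+\|\by\|^k)$ whenever $\|\bv\|\le2R$. For such $g$, define
\[
\Gamma_g=W+\ln g-A\ln Ag,\quad
\pi_{\bz}(\mathrm d\bx)=\frac{g(\bz-\bx)\pi(\mathrm d\bx)}{Ag(\bz)}.
\]
Let $\Ent_{\bz}(f)=\E\Phi(f(\bz-\bX))-\Phi(\E f(\bz-\bX))\ge0$, with the expectations taken under $\pi_{\bz}$. For every $u\in\cone$,
\begin{equation}\label{eq:identity}
J(u)=\int u\,\Gamma_g+\int Ag(\bz)\,\Ent_{\bz}(u/g)\dif\bz.
\end{equation}
Indeed, the last integrand equals
\[
\int u(\bz-\bx)\Big(\ln\frac{u(\bz-\bx)}{Au(\bz)}-\ln\frac{g(\bz-\bx)}{Ag(\bz)}\Big)\pi(\mathrm d\bx),
\]
and the second logarithm is $O(1+\|\bz\|^k)$, so the two terms can be integrated separately.

The next lemma adapts the standard maximum--minimum comparison from the calculus of variations.

\begin{lemma}[Comparison]\label{lem:compare}
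Let $g$ be regular. If $\Gamma_g>0$ outside some ball, then $p\le Kg$. If $\Gamma_g<0$ outside some ball, then $p\ge g/K$.
\end{lemma}
\begin{IEEEproof}
The functions $A(p\vee g)$ and $A(p\wedge g)$ sum to $Ap+Ag$, and the first is at least $Ap\vee Ag$. Convexity of $\Phi$ therefore gives
\[
J(p\vee g)+J(p\wedge g)\le J(p)+J(g)=\textstyle\int g\,\Gamma_g.
\]
Both terms on the left are nonnegative, so each is at most $\int g\,\Gamma_g$. Bounding each from below by~\eqref{eq:identity}, we obtain
\begin{equation}\label{eq:lattice}
\int(p-g)_+\Gamma_g\le0\le\int(g-p)_+\Gamma_g.
\end{equation}
Multiplying $g$ by a constant does not change $\Gamma_g$. In the first case, Lemma~\ref{lem:local} lets us scale $g$ so that $g\ge p$ on the ball. The left inequality in~\eqref{eq:lattice} then forces $g\ge p$ a.e. In the second case, we scale $g$ so that $g\le p$ on the ball and use the right inequality.
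\end{IEEEproof}

To control likelihood ratios, we need the tail of $p$ to one order beyond~\eqref{eq:tail}.

\begin{lemma}[Tail]\label{lem:tail}
There is a $C^2$ function $F$ on $[0,\infty)$, with $F'(r)\sim\kappa r^k$ and $F''(r)\sim k\kappa r^{k-1}$, such that
\begin{equation}\label{eq:fine}
-\ln p(\by)=F(\|\by\|)+o(\|\by\|^k),\qquad\|\by\|\to\infty.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Lambda(\theta)=\ln\E e^{\theta X_1}$. This function is smooth and strictly increasing for $\theta>0$, and $\Lambda'(\theta)\to R$ by Lemma~\ref{lem:saddle}. For $\xi\in\reals$, choose a $C^2$ function $F_\xi$ such that, for large $r$, $F_\xi'(r)>0$ and
\begin{equation}\label{eq:ode}
\Lambda(F_\xi'(r))=\lambda r^k-c+\xi r^{k-1}.
\end{equation}
Then $F_\xi'\sim\kappa r^k$ and $F_\xi''\sim k\kappa r^{k-1}$, and $g(\by)=e^{-F_\xi(\|\by\|)}$ is regular. We compute $\Gamma_g$, which is radial, at $\by=r\be$.

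Uniformly over $\bx\in\ball$, we have
\[
\|\by+\bx\|=r+x_1+\frac{\|\bx\|^2-x_1^2}{2r}+O(r^{-2}).
\]
With $Q(\bx)=\frac\kappa2(\|\bx\|^2+(k-1)x_1^2)$, Taylor's formula gives
\begin{multline}\label{eq:taylor}
F_\xi(\|\by+\bx\|)=F_\xi(r)+F_\xi'(r)x_1\\+r^{k-1}Q(\bx)+o(r^{k-1}).
\end{multline}
On $\ball$, we have $|Q(\bx)-Q(R\be)|\le K(R-x_1)$. Put $\theta=F_\xi'(r)$ and $\tilde\Lambda(t)=\Lambda(t)-Rt=\ln\E e^{-t(R-X_1)}$. Then
\[
\ln\E\exp\big(\theta X_1-r^{k-1}(Q(\bX)-Q(R\be))\big)
\]
lies between the two numbers $R\theta+\tilde\Lambda(\theta\pm Kr^{k-1})$. Both are $\Lambda(\theta)+o(r^{k-1})$, because $\tilde\Lambda'(t)\to0$. Using~\eqref{eq:taylor} at $-\bx$, and then~\eqref{eq:ode}, we get
\begin{multline*}
-\ln Ag(\by)=F_\xi(r)-W(\by)\\+(Q(R\be)-\xi+o(1))\,r^{k-1}.
\end{multline*}
We now apply $A$ to this expression. Since $\E\bX=\mathbf0$, we have $AW=W+O(r^{k-2})$. By~\eqref{eq:taylor}, the first term becomes $F_\xi(r)+(\E Q(\bX)+o(1))r^{k-1}$. Therefore,
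\[
\Gamma_g(\by)=(\xi^*-\xi+o(1))r^{k-1},\quad\xi^*=\E Q(\bX)+Q(R\be).
\]
For each $\eta>0$, Lemma~\ref{lem:compare} now yields a constant $K$ with
\[
F_{\xi^*-\eta}(\|\by\|)-K\le-\ln p(\by)\le F_{\xi^*+\eta}(\|\by\|)+K.
\]
By~\eqref{eq:ode}, $F_{\xi^*\pm\eta}(r)-F_{\xi^*}(r)\sim\pm\eta r^k/(kR)$. Since $\eta$ is arbitrary, \eqref{eq:fine} holds with $F=F_{\xi^*}$.
\end{IEEEproof}

In particular, $p$ is regular, and $\Gamma_p=0$ by~\eqref{eq:gibbs}.

\begin{lemma}[Stability]\label{lem:stable}
Let $u\in\cone$ and $f=\sqrt{u/p}$. As $r\to\infty$, with an $o(1)$ term that does not depend on $u$,
\begin{multline}\label{eq:stable}
\int_{\|\by\|\le r}\int_{\|\by'-\by\|\le2R+2}(f(\by)-f(\by'))^2\dif\by'\dif\by\\
\le J(u)\,e^{(1+o(1))F(r)}.
\end{multline}
\end{lemma}
\begin{IEEEproof}
We use~\eqref{eq:identity} with $g=p$. The quantity $\Ent_{\bz}(f^2)$ is at least the variance of $f(\bz-\bX)$ under $\pi_{\bz}$. Indeed, after normalizing $\E f^2=1$, Jensen's inequality gives $\E f^2\ln f^2\ge-2\ln\E f\ge1-(\E f)^2$. Hence, with $\bX,\bX'$ independent and of law $\pi$,
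\begin{multline*}
2J(u)\ge\int\E\Big[\frac{p(\bz-\bX)\,p(\bz-\bX')}{q(\bz)}\\
\times\big(f(\bz-\bX)-f(\bz-\bX')\big)^2\Big]\dif\bz.
\end{multline*}
Take $n$ from (S2) for the centered ball of radius $2R+2$. On $\|\bz\|\le r+(n+1)R$, Lemmas~\ref{lem:local} and~\ref{lem:tail} show that the fraction equals $e^{-F(\|\bz\|)+o(F(r))}$, uniformly. It is thus at least $e^{-(1+o(1))F(r)}$. Substituting $\by=\bz-\bX$, we find that
\[
\int_{\|\by\|\le r+nR}\E\big(f(\by)-f(\by+\bX-\bX')\big)^2\dif\by
\]
is at most $J(u)e^{(1+o(1))F(r)}$. A sum of $n/2$ independent copies of $\bX-\bX'$ has law $\pi^{*n}$. Telescoping along this sum, and applying the Cauchy--Schwarz inequality and (S2), gives~\eqref{eq:stable}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:noise}}\label{app:noise}
\subsubsection{Part (a)}
Lemmas~\ref{lem:local} and~\ref{lem:tail} give boundedness, positivity, and~\eqref{eq:tail}. If $u$ is another minimizer, then $J(u)=0$. By Lemma~\ref{lem:stable}, $u/p$ is constant, so $u=p$. Spherical symmetry follows from uniqueness. Finally, \eqref{eq:tail} holds for every subgradient $-\lambda$, and it determines $\lambda$. So the convex function $\mu^*$ is differentiable at $s$.

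\subsubsection{Part (b)}
Let $r_\eps=(\eps/(2\lambda))^{1/k}$, so that $F(r_\eps)\sim E(\eps)$. Put $\ell_{\bv}(\by)=\ln(p(\by)/p(\by+\bv))$ and $\bv_0=2R\be$. By Lemmas~\ref{lem:local} and~\ref{lem:tail}, as $r\to\infty$,
\begin{align}
\ell_{\bv}(\by)&\le(2\lambda+o(1))r^k,&&\|\by\|\le r,\ \|\bv\|\le2R,\label{eq:lossup}\\
\ell_{\bv_0}(\by)&=(2\lambda+o(1))r^k,&&\|\by-r\be\|\le1,\label{eq:losslow}
\end{align}
uniformly over the indicated ranges. Fix $\eta\in(0,1)$ and let $\eps$ be large.

For $r=(1-\eta)r_\eps$, the integrand in~\eqref{eq:curve} vanishes on $\|\by\|\le r$, by~\eqref{eq:lossup}. Hence
\[
\delta_p(\eps)\le\mathbb P[\|\bY\|>r]=e^{-(1+o(1))F(r)}.
\]
For $r=(1+\eta)r_\eps$ and $\bv=\bv_0$, the integrand is at least $p(\by)/2$ on the unit ball about $r\be$, by~\eqref{eq:losslow}. Hence $\delta_p(\eps)\ge e^{-(1+o(1))F(r)}$. Since $F((1\pm\eta)r_\eps)\sim(1\pm\eta)^{k+1}E(\eps)$, letting $\eta\downarrow0$ completes the proof.

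\subsection{Proof of Theorem~\ref{th:tradeoff}}\label{app:tradeoff}
Choose $\eta'\in(0,1)$ so small that $(1+\eta')^{k+1}<1+\eta$ and $(1-\eta')^{k+1}>1-\eta$.

\subsubsection{Part (a)}
We may assume that $C(\nu)<\infty$, so that $\nu$ has a density $u\in\cone$. All constants and $o(1)$ terms below are independent of $u$. Let $r=(1+\eta')r_\eps$ and $f=\sqrt{u/p}$. Let $m(\by)$ be the $L^2$ norm of $f$ on the unit ball about $\by$. Set
\[
\tau=\big(J(u)+\delta_u(\eps)\big)\,e^{(1+o(1))F(r)},
\]
with the $o(1)$ term large enough for the next two estimates.

First, Minkowski's inequality on a product of two unit balls and Lemma~\ref{lem:stable} give
\begin{equation}\label{eq:step}
|m(\by)-m(\by')|\le\sqrt\tau
\end{equation}
whenever $\|\by\|\le r$ and $\|\by-\by'\|\le2R$.

Second, by~\eqref{eq:losslow}, $\ell_{\bv_0}\ge\eps+\ln16$ on the unit ball about $r\be$ when $\eps$ is large. On that ball,
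\[
f(\by)^2\le\frac{f(\by+\bv_0)^2}{16}+\frac{(u(\by)-e^\eps u(\by+\bv_0))_+}{p(\by)}.
\]
Integrating and using~\eqref{eq:curve} and~\eqref{eq:fine}, we obtain
\[
m(r\be)\le\tfrac14m(r\be+\bv_0)+\sqrt\tau.
\]
Together with~\eqref{eq:step}, this gives $m(r\be)\le2\sqrt\tau$.

By Markov's inequality, every admissible law gives mass at least $1/2$ to one fixed ball. Since $p$ is bounded, there is a point $\by_0$ with $\|\by_0\|\le K$ and $m(\by_0)\ge1/K$. Applying~\eqref{eq:step} $O(r)$ times along the segment from $\by_0$ to $r\be$, we get $1/K\le O(r)\sqrt\tau$. Therefore,
\[
J(u)+\delta_u(\eps)\ge e^{-(1+o(1))F(r)}.
\]
The claim follows because $J(u)\le C(u)-\mu^*(s)$ and $F(r)\sim(1+\eta')^{k+1}E(\eps)$.

\subsubsection{Part (b)}
Let $r=(1-\eta')r_\eps$. Let $\tilde F$ equal $F$ on $[0,r]$ and its tangent at $r$ beyond that point. Its Lipschitz constant is $(\kappa+o(1))r^k$. Define
\[
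u_1(\by)=\exp\big(-F(r)-F'(r)(\|\by\|-r)_+\big).
\]
We claim that, uniformly over $\by\in\reals^d$,
\begin{equation}\label{eq:glue}
-\ln(p+u_1)(\by)=\tilde F(\|\by\|)+o(r^k).
\end{equation}
For $\|\by\|\le r$, this follows from~\eqref{eq:fine}, Lemma~\ref{lem:local}, and $F(\|\by\|)\le F(r)$. For $r<\|\by\|\le2r$, we have $u_1=e^{-\tilde F}$, while $p\le e^{-\tilde F+o(r^k)}$ because $F$ is eventually convex. For $\|\by\|>2r$, the difference $F-\tilde F$ is at least $\|\by\|^{k+1}/K$. This exceeds the error in~\eqref{eq:fine}, so $p\le u_1$ there.

Fix a uniform density $u_0$ on a small centered ball, with $k$th moment $s_0<s$. Put
\[
\alpha_1=\int u_1,\qquad\alpha_0=\frac1{s-s_0}\int\|\by\|^ku_1.
\]
Both numbers are at most $e^{-F(r)}$ times a polynomial in $r$. For large $r$, the density
\[
u=(1-\alpha_0-\alpha_1)p+\alpha_0u_0+u_1
\]
is admissible. Since $u_0\le Kp$, it is within a factor $2$ of $p+u_1$. By~\eqref{eq:glue}, its log-likelihood ratios for shifts $\|\bv\|\le2R$ are at most $(2\lambda+o(1))r^k<\eps$. Thus $\delta_u(\eps)=0$.

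The leakage $C(u_0)$ is finite. Also, $C(u_1/\alpha_1)\le RF'(r)$, because $\ln u_1$ is $F'(r)$-Lipschitz. By convexity of $C$,
\begin{align*}
C(u)-\mu^*(s)&\le\alpha_0C(u_0)+\alpha_1RF'(r)\\
&\le e^{-(1+o(1))F(r)}.
\end{align*}
The claim follows from $F(r)\sim(1-\eta')^{k+1}E(\eps)$.

\subsection{Proof of Theorem~\ref{th:gap}}\label{app:gap}
By scaling, we take $\sigma=1$, so that $R^2=dP$. Let $\mu_0=\frac d2\ln(1+P)$, $a=1/(1+P)$, and $b=\sqrt{2P}/(1+P)$, so that $v_t=a^2t+b^2$. Let $\gamma$ and $\gamma'$ be the centered Gaussian densities on $\reals^d$ with variances $1$ and $1+P$ per coordinate. Let $\mathsf n_t$ be the scalar centered Gaussian density of variance $t$, and let $N$ be standard normal. Note that $D(t)=\KL(\mathsf n_t\|\mathsf n_1)$. Define
\[
S(\by)=\frac{\|\by\|^2-d}{\sqrt{2d}},\qquad T(\bz)=\frac{a\|\bz\|^2-d}{\sqrt{2d}}.
\]
Then
\begin{equation}\label{eq:T}
T(\bx+\by)=aS(\by)+a\,\frac{2\langle\bx,\by\rangle-(R^2-\|\bx\|^2)}{\sqrt{2d}}.
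\end{equation}

\subsubsection{The function $\Psi$}
We have
\[
2\Psi'(t)=\frac1t-\frac1{t+2P}-(1-a^2),\quad-\frac1{2t^2}<\Psi''(t)<0.
\]
Hence $t^*$ is the unique maximizer of $\Psi$, and $t^*<1$ because $\Psi'(1)<0$. The equation $\Psi'(t^*)=0$ can be written as $(1-t^*)(1+t^*+2P)=P/(2+P)$. It follows that
\[
1-(t^*)^2\le\frac P{(1+P)(2+P)}\le3-2\sqrt2,
\]
so $t^*\ge0.91$. Therefore,
\[
0<\Psi(t^*)-\Psi(1)\le\frac{(1-t^*)^2}{4(t^*)^2}<0.0025,
\]
which is~\eqref{eq:numeric}.

\subsubsection{Upper bounds}
Let $\bY$ have law $\nu_t$. Then $S(\bY)$ converges in law to $\sqrt tN$. Stirling's formula, applied to the divergence between two gamma laws, gives $\KL(\nu_t\|\gamma)\to D(t)$.

For a bounded continuous function $\omega$, define the density $\tilde q=\gamma'e^{\omega(T)}/Z_d$, where $Z_d\to\E e^{\omega(N)}$. For $\bx\in\ball$,
\begin{multline*}
\KL(P_{\bx+\bY}\|\tilde q)=\mu_0+\KL(\nu_t\|\gamma)+\ln Z_d\\
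-\tfrac a2(R^2-\|\bx\|^2)-\E\,\omega(T(\bx+\bY)).
\end{multline*}
If $a(R^2-\|\bx\|^2)>4\sup|\omega|$, the second line is at most $-\sup|\omega|$. Along any sequence of the remaining points $\bx$, \eqref{eq:T} shows that $T(\bx+\bY)$ converges in law to $\sqrt{v_t}N$. Since $C(\nu_t)\le\sup_{\bx}\KL(P_{\bx+\bY}\|\tilde q)$, we obtain
\begin{multline*}
\limsup_{d\to\infty}\,(C(\nu_t)-\mu_0)\\
\le D(t)-\big(\E\,\omega(\sqrt{v_t}N)-\ln\E e^{\omega(N)}\big).
\end{multline*}
By the Donsker--Varadhan formula, the supremum of the last bracket over $\omega$ is $D(v_t)$. Hence
\begin{equation}\label{eq:ach}
C(\nu_t)\le\mu_0-\Psi(t)+o(1).
\end{equation}

\subsubsection{Lower bounds}
Now let $\bX$ be uniform on the sphere of radius $R$, and let $A$ denote convolution with its law. Let $\vartheta$ be a continuous function on $\reals$, bounded above and away from zero. Put $g=\gamma\,\vartheta(S)$, and define $w_d$ by $Ag=\gamma'\,w_d(T)$. We claim that, locally uniformly,
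\begin{equation}\label{eq:w}
w_d(\tau)\to w(\tau)=\frac{\E[\vartheta(N)\,\mathsf n_{b^2}(\tau-aN)]}{\mathsf n_1(\tau)},
\end{equation}
and that, for all large $d$ and all $\tau$ in the range of $T$,
\begin{equation}\label{eq:wtail}
\ln w_d(\tau)\le K-|\tau|.
\end{equation}
The second claim refines the uniform bound on the output density of spherical inputs used in~\cite{PPV10}.

To prove~\eqref{eq:w}, note that $w_d$ is the ratio of the densities of $T$ under $Ag$ and under $\gamma'$. The latter tends locally uniformly to $\mathsf n_1$. By~\eqref{eq:T}, $T(\bX+\by)$ has the law of $aS(\by)+b\|\by\|U$, where $U$ is a coordinate of a uniform unit vector. The density of $\sqrt dU$ tends uniformly to $\mathsf n_1$. Under $\gamma$, $S$ tends in law to $N$, and $\sqrt d/\|\bY\|\to1$ in $L^1$. So the density of $T$ under $Ag$ tends locally uniformly to the numerator in~\eqref{eq:w}.

It suffices to prove~\eqref{eq:wtail} for $\vartheta=1$. In that case, $A\gamma(\bz)$ is proportional to $e^{-\|\bz\|^2/2}\,\E e^{\langle\bX,\bz\rangle}$. The product formula for Bessel functions~\cite[Sec.~15.41]{Wat44} gives
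\[
\E e^{\langle\bX,\bz\rangle}=\prod_{i\ge1}\big(1+R^2\|\bz\|^2/j_i^2\big),
\]
where the $j_i$ are the positive zeros of the Bessel function of order $d/2-1$. Hence $\ln w_d$ is concave. Its limit $\ln(\mathsf n_{v_1}/\mathsf n_1)$ is a strictly concave quadratic, since $v_1<1$. Concavity and locally uniform convergence give~\eqref{eq:wtail}.

For any admissible noise, the nonnegativity of the divergence between the true posterior of $\bX$ and the posterior under $g$ gives
\begin{align}
I(\bX;\bX+\bY)&\ge\E\ln\frac{g(\bY)}{Ag(\bX+\bY)}\notag\\
&=\mu_0+\tfrac{aP}2(d-\E\|\bY\|^2)+\E H_d(\bY)\notag\\
&\ge\mu_0+\E H_d(\bY),\label{eq:dual}
\end{align}
where $H_d(\by)=\ln\vartheta(S(\by))-\E\ln w_d(T(\bX+\by))$.

For Gaussian noise, take $\vartheta=1$. Then \eqref{eq:w}, \eqref{eq:wtail}, and Fatou's lemma give $\liminf\E H_d(\bY)\ge-D(v_1)=-\Psi(1)$. With~\eqref{eq:ach}, this proves~\eqref{eq:gauss}.

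For general noise, \eqref{eq:wtail} gives $H_d(\by)\ge a|S(\by)|-K$. Along a sequence with $S(\by_d)\to\zeta$, Fatou's lemma gives
\[
\liminf H_d(\by_d)\ge H_\vartheta(\zeta)=\ln\vartheta(\zeta)-\E\ln w(a\zeta+bN).
\]
Therefore, by~\eqref{eq:dual},
\begin{equation}\label{eq:inf}
\liminf_{d\to\infty}\,(\mu^*(d)-\mu_0)\ge\inf_{\zeta}H_\vartheta(\zeta).
\end{equation}

It remains to choose $\vartheta$. For $t\in(t^*,1]$, let $\vartheta_t=\mathsf n_t/\mathsf n_1$. The corresponding function in~\eqref{eq:w} is $w^{(t)}=\mathsf n_{v_t}/\mathsf n_1$, and a direct computation gives
\begin{equation}\label{eq:quad}
H_{\vartheta_t}(\zeta)=-\Psi(t)-\Psi'(t)(\zeta^2-t),\quad\Psi'(t)<0.
\end{equation}
For $t<1$, $\vartheta_t$ is not bounded away from zero. We thus use $\vartheta=\vartheta_t+\theta$ with $\theta>0$, for which $w=w^{(t)}+\theta w^{(1)}$.

The logarithms of the two summands of $w$ are quadratics whose nonconstant coefficients do not depend on $\theta$. At $a\zeta+bN$, each deviates from its mean by at most $K(1+|\zeta|)$ in $L^1$. Bounding $\ln w$ by $\ln2$ plus the larger of the two logarithms, we get
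\[
H_\vartheta(\zeta)\ge\min\{H_{\vartheta_t}(\zeta),H_{\vartheta_1}(\zeta)\}-K(1+|\zeta|),
\]
with $K$ independent of $\theta$. By~\eqref{eq:quad}, the right-hand side tends to infinity with $|\zeta|$. On compact sets, $H_\vartheta\to H_{\vartheta_t}$ uniformly as $\theta\downarrow0$, by Dini's theorem applied to each of its two terms. So the left-hand side of~\eqref{eq:inf} is at least
\[
\inf_\zeta H_{\vartheta_t}(\zeta)=-\Psi(t)+t\Psi'(t).
\]
Letting $t\downarrow t^*$ gives $-\Psi(t^*)$. With~\eqref{eq:ach} at $t=t^*$, this proves~\eqref{eq:opt} and the asymptotic optimality of $\nu_{t^*}$.

\end{document}
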